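\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\newcommand{\GHZ}{\mathrm{GHZ}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\dd}{\vec\delta}

\title{Beyond entanglement rerouting: the area law determines\\ the bond dimension of long-range periodic tensor networks}
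\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent What bond dimension is needed to represent every tensor network state on a graph $G$ by a tensor network on another graph $H$? Schmidt ranks give a lower bound in terms of cuts, and entanglement rerouting gives an upper bound in terms of multicommodity flows. The two agree when $H$ is a tree, but can differ when $H$ has loops.

We show that cuts give the answer when $G$ and $H$ are periodic, $H$ is connected, and the bonds of $G$ are long on average. Let $A$ be the largest ratio between the numbers of bonds of $G$ and of $H$ crossing a flat interface. For fixed $H$, in any dimension and with any unit cell, bond dimension $\chi$ on $G$ can be converted exactly into bond dimension $\chi^{(1+o(1))A}$ on $H$ as the mean bond length of $G$ grows. This holds on every torus, uniformly in $\chi\geq2$ and in the physical dimension. Bond dimension $\chi^A$ is necessary when the torus and the physical dimension are large enough. On the body-centred cubic lattice, for example, long bonds along the axes cost $\chi^{(1+o(1))m}$ where rerouting needs $\chi^{3m/2}$. The proof is nonconstructive. It rests on a structure theorem for arbitrary sets of sites: every additive monotone of tensor restriction defines a modular valuation on a lattice of secret sharing schemes. The same theorem gives a conversion between two five-vertex graphs that, at large bond dimension, outperforms every classical network code.
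\end{abstract}

\section{Introduction}

The graph of a tensor network (TN) imposes an area law. If every bond has dimension $\chi$, then the Schmidt rank across a cut with $c$ edges is at most $\chi^c$. Numerical methods are usually designed for one geometry, such as a path, a tree, or the lattice of a projected entangled pair state (PEPS), while the state of interest may come with another. It is therefore natural to ask what a change of geometry costs, and whether the area law is the only obstruction.

Caro, McHugh and Strelchuk~\cite{CMS} approach the first question by \emph{entanglement rerouting}. Each bond of the original graph $G$ is laid along a path in the target graph $H$, and the dimensions of bonds that share an edge are multiplied. They bound the resulting overhead by cutwidth for paths and by tree-cutwidth for trees. On a given tree, the bonds laid on an edge are exactly those crossing the corresponding cut, so rerouting meets the Schmidt rank bound.

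For targets with loops the two bounds separate. Rerouting is a multicommodity flow problem, and its cost is a congestion. Schmidt ranks only detect the largest ratio between a cut of $G$ and the same cut of $H$. The congestion can exceed this ratio by a factor logarithmic in the number of vertices~\cite{LLR}, and both quantities appear in the exponent of the bond dimension. We determine the true exponent to leading order for long-range periodic networks on every connected periodic target. It is the cut ratio.

\subsection{Overview of results}

Let $G$ and $H$ be $\Z^k$-periodic graphs on a common vertex set, with finitely many vertices and bonds per unit cell. We write $|G|$ for the number of bonds per cell and $G_L$ for the graph on a torus of $L^k$ cells. As in~\cite{CMS}, $\cS_d(G_L,\chi)$ is the class of TN states on $G_L$ with physical dimension $d$ and bond dimension at most $\chi$. The \emph{area ratio} $\ar(G,H)$ is the largest ratio between the densities of bonds of $G$ and of $H$ crossing a flat interface. Section~\ref{sec:def} gives the precise definitions.

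\paragraph{Optimal representations on periodic graphs.}

\begin{theorem}[The area law suffices (informal)]\label{inf:main}
Fix a connected periodic graph $H$ and $\varepsilon>0$. There is a constant $C$ such that, for every periodic graph $G$, every $\chi\geq2$, and all $L$ and $d$,
\begin{equation}
\cS_d(G_L,\chi)\subseteq\cS_d(H_L,\chi')
\quad\text{whenever}\quad
\chi'\geq\chi^{(1+\varepsilon)\ar(G,H)+C|G|}.
\end{equation}
Conversely, for large $L$ and $d\geq\chi^{\Delta(G)}$, where $\Delta$ is the maximum degree, the inclusion requires $\chi'\geq\chi^{\ar(G,H)}$.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. The area ratio is at least a constant times the total bond length of $G$ per cell. Hence the optimal exponent is $(1+o(1))\ar(G,H)$ as the mean bond length grows. No limit in $\chi$ is taken, and there is no overhead that grows with the system size.

\paragraph{Comparison with rerouting.}
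Let $H$ be the body-centred cubic lattice, and let $G$ join sites that are $m$ cubic cells apart along an axis. The optimal exponent is $(1+o(1))m$, whereas rerouting needs $3m/2$. In the $k$-dimensional version of this example, rerouting loses a factor of order $\sqrt k$ (Example~\ref{ex:bcc}). Larger unit cells give many more examples. Every finite multicommodity problem that satisfies the cut condition but has no feasible flow yields a two-dimensional periodic graph on which Theorem~\ref{inf:main} improves on rerouting (Proposition~\ref{prop:2d}).

\paragraph{The structure of monotones.}
A \emph{monotone} assigns to each tensor a price that adds under tensor products and does not increase under local linear maps. Our main tool requires no periodicity.

\begin{theorem}[Virtual sites (informal)]\label{inf:lattice}
For every monotone, there is an order-preserving function $r$ on the free lattice generated by the sites such that
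\[
r(X\vee Y)+r(X\wedge Y)=r(X)+r(Y),
\]
and $r(\bigvee S)$ is the price of a GHZ state on $S$ for every finite nonempty set $S$ of sites.
\end{theorem}

Here a lattice is a partial order with joins $\vee$ and meets $\wedge$. The result is proved as Theorem~\ref{thm:lattice}, and it already has a consequence on five vertices.

\begin{theorem}[Five vertices (informal)]\label{inf:five}
Let $H=K_{2,3}$ and let $G$ be its complement. As $\chi\to\infty$, bond dimension $\chi$ on $G$ can be converted into bond dimension $\chi^{2-2/\omega+o(1)}$ on $H$, where $\omega$ is the exponent of matrix multiplication.
\end{theorem}

This is proved as Theorem~\ref{thm:five}. The bound $\omega\leq9/4$~\cite{OAI} gives an exponent of at most $10/9$. Rerouting needs $4/3$, and so does every classical network code~\cite{HKL}.

\subsection{Technical overview}

\paragraph{Monotones.}
By duality, it suffices to show that no monotone prices the bonds of $G$ too highly relative to those of $H$. The price of a bond defines a pseudometric on the sites. Rerouting uses only its triangle inequality. We show that, at large distances, this pseudometric is accounted for by flat cuts.

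\paragraph{Virtual sites.}
Suppose that the sites in a set $S$ know a label. They can teach it to another site $x$ by consuming a GHZ state on $S\cup\{x\}$, and they recover a GHZ state on $S$ in the process. This refund allows us to define a price for linear codes that obeys a chain rule and agrees with the monotone on GHZ states. We then treat a linear secret sharing scheme as a virtual site that holds one bit. The join of two virtual sites stores the bit at both, and their meet splits it into two additive shares. The chain rule gives Theorem~\ref{inf:lattice}.

\paragraph{From virtual sites to flat cuts.}
Replacing each site by its join or its meet with a translate does not increase the average price of any bond. Repeating this operation straightens the orbits of translations into geodesics. Once they are straight, $r$ splits into a part that grows along a given translation and a part that shrinks. After finitely many splittings, each part describes a family of parallel interfaces, to which the definition of the area ratio applies.

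\subsection{Related work}

\paragraph{Changing the geometry of a tensor network.}
Christandl, Lucia, Vrana and Werner~\cite{CLVW} use tensor restrictions and degenerations to convert between TN representations, and~\cite{CLSWW} develops this into a resource theory. Cut bounds are known to be asymptotically attainable for a single source and sink~\cite{Cui,Hastings} and for distilling a GHZ state shared by all sites~\cite{VC}. In our setting, the number of pairs that must be connected simultaneously grows with the volume. For arbitrary states, an area law does not imply an efficient PEPS description~\cite{GE}. Theorem~\ref{inf:main} concerns states that already have a TN representation on some periodic graph.

\paragraph{Network coding.}
A zero-error network code gives a conversion between TNs. The Li--Li conjecture, which asserted that coding never beats routing in undirected networks, was recently disproved~\cite{ZLL}, and the worst-case advantage is logarithmic in the number of terminal pairs~\cite{Gap}. It therefore already follows that rerouting is suboptimal on certain specially constructed graphs. Our contribution is to find the optimum, to leading order, on every connected periodic target. For general networks, Cao~\cite{Cao} shows that zero-error classical codes can fall short of the cut bound by an unbounded factor.

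\paragraph{Sources of the techniques.}
Lemma~\ref{lem:teach} is a multipartite version of the separation lemma in OpenAI's proof of $\omega\leq9/4$~\cite{OAI}, and it uses the same Fourier transform and square weights. Such weights go back to Strassen~\cite{Strassen}. The values of monotones on GHZ states are studied as diversities in~\cite{Div}. The duality in Lemma~\ref{lem:duality} is standard~\cite{Fritz}. Our order on secret sharing schemes is a form of share conversion~\cite{CDI}, and it parallels the lattice of positive primitive formulas in module theory~\cite{Prest}. The metric of a valuation is classical~\cite{Birkhoff}. Section~\ref{sec:heights} is modelled on Willis's factorisation of tidy subgroups under commuting automorphisms~\cite{Willis} and on Fitting's lemma.

\subsection{Discussion and outlook}

\paragraph{Effective bounds.}
We use the Hahn--Banach theorem and compactness, so we obtain neither a value for $C$ nor an efficient algorithm for finding the new tensors.

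\begin{question}
For fixed $H$, can $C$ be taken polynomial in $1/\varepsilon$, with an explicit conversion?
\end{question}

\paragraph{Short bonds and general graphs.}
We do not determine the optimal exponent when the bonds of $G$ have bounded length, or for arbitrary finite graphs. Even for Theorem~\ref{inf:five}, the only lower bound we have is the cut bound $1$.

\begin{question}
Is $2-2/\omega$ the optimal exponent in Theorem~\ref{inf:five}?
\end{question}

\section{Definitions and notation}\label{sec:def}

Logarithms are to base two, and $|y|$ is the Euclidean norm of $y\in\R^k$.

\subsection{Periodic graphs and the area ratio}

Fix a finite set $V_0$ and let $V=V_0\times\Z^k$ be the set of \emph{sites}. The group $\Z^k$ acts by $(v,x)+y=(v,x+y)$. A \emph{periodic graph} $G$ is specified by a finite nonempty multiset of pairs of distinct sites, called \emph{cell bonds}. Its edges are all translates of the cell bonds. Sums over $e\in G$ run over the $|G|$ cell bonds. We orient each cell bond arbitrarily and write it as $e=\{(u,x),(v,x+y_e)\}$. The \emph{mean bond length} is $\sum_{e\in G}|y_e|/|G|$.

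The graph $G_L$ has vertex set $V_0\times(\Z/L\Z)^k$ and contains the $L^k$ translates of each cell bond. Parallel edges are kept and loops are discarded. We allow $k=0$, in which case a periodic graph is an arbitrary finite multigraph and $G_L=G$. Throughout, $H$ is a fixed periodic graph that is connected on $V$.

\begin{definition}[Area ratio]
A \emph{height function} with slope $\nu\in\R^k$ is a function $\phi:V\to\R$ such that $\phi(u+y)=\phi(u)+\langle\nu,y\rangle$ for all $u\in V$ and $y\in\Z^k$. We set
\begin{equation}
\sigma_G(\phi)=\sum_{\{u,v\}\in G}|\phi(u)-\phi(v)|,
\qquad
\ar(G,H)=\max_{\phi}\frac{\sigma_G(\phi)}{\sigma_H(\phi)},
\end{equation}
where the maximum is over nonconstant height functions.
\end{definition}

The level sets of $\phi$ are the flat interfaces mentioned above. Height functions modulo constants form a finite-dimensional space, on which $\sigma_H$ is a norm because $H$ is connected. In particular, the maximum exists.

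\begin{lemma}\label{lem:K}
There is a constant $K=K(H)\geq1$ with the following properties.
\begin{enumerate}
\item Any two sites $(u,x)$ and $(v,x')$ are joined in $H$ by a path with at most $K(1+|x-x'|)$ edges.
\item Every height function satisfies $|\nu|\leq K\sigma_H(\phi)$ and $|\phi(u,0)-\phi(v,0)|\leq K\sigma_H(\phi)$ for all $u,v\in V_0$.
\item Every periodic graph satisfies $\sum_{e\in G}|y_e|\leq K\ar(G,H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, fix paths between the sites of one cell and from these sites to their translates by the unit vectors, and concatenate translates of these paths. The second holds because $\sigma_H$ is a norm. For the third, the height function $\phi_i(v,x)=x_i$ gives $\sum_e|(y_e)_i|\leq\ar(G,H)\sigma_H(\phi_i)$, and we sum over $i$.
\end{proof}

\subsection{Tensor network notation}

A \emph{tensor} is a nonzero vector in $\bigotimes_{v}\mathbb C^{n_v}$, with one factor per site and $n_v=1$ for all but finitely many sites. Tensor products are taken site by site. We write $T\geq T'$, and call $T'$ a \emph{restriction} of $T$, if $T'=(\bigotimes_vA_v)T$ for some linear maps $A_v$. For a finite nonempty set $S$ of sites, let
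\[
\GHZ_S(M)=\sum_{j=0}^{M-1}\bigotimes_{v\in S}\ket j_v .
\]
For a finite multiset $G$ of bonds, let $T_G(\chi)=\bigotimes_{e\in G}\GHZ_e(\chi)$ and $T_G=T_G(2)$. For a periodic graph, this product runs over the cell bonds only.

The class $\cS_d(G_L,\chi)$ consists of the unit vectors with local dimension $d$ that are restrictions of $T_{G_L}(\chi)$. Therefore
\begin{equation}\label{eq:incl}
T_{H_L}(\chi')\geq T_{G_L}(\chi)
\quad\Longrightarrow\quad
\cS_d(G_L,\chi)\subseteq\cS_d(H_L,\chi').
\end{equation}
The converse holds when $d\geq\chi^{\Delta(G)}$, since the normalised tensor $T_{G_L}(\chi)$ then belongs to $\cS_d(G_L,\chi)$.

Entanglement rerouting~\cite{CMS} says that bonds of dimension $\chi$ along a walk restrict to one bond of dimension $\chi$ between its ends. Give the edges of $H_L$ any nonnegative lengths. A conversion by rerouting, even one that splits bonds into factors and routes them separately, satisfies
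\begin{equation}\label{eq:routing}
\log\chi'\sum_{e\in H_L}\len(e)\ \geq\ \log\chi\sum_{\{u,v\}\in G_L}\dist(u,v),
\end{equation}
because each factor travels at least the distance between its endpoints.

\subsection{Monotones}

For a tensor $T$ on $V$, merge the sites that agree modulo $L$, and let $\Pi_L(T)$ be the product of the $L^k$ translates of the result. We write
\[
T\succeq T'\quad\text{if}\quad\Pi_L(T)\geq\Pi_L(T')\text{ for every }L\geq1.
\]
This preorder is implied by restriction, is compatible with tensor products, and makes a tensor equivalent to each of its translates. For $k=0$ it is restriction. Up to factors held by single sites, $\Pi_L(T_G(\chi))=T_{G_L}(\chi)$.

Every tensor $T$ satisfies
\begin{equation}\label{eq:unit}
T_H^{\otimes N}\succeq T\succeq 1
\end{equation}
for some $N$, where $1$ is the trivial tensor. For the first relation, prepare $T$ at one site and route its legs along paths of $H$.

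\begin{definition}[Monotone]
A \emph{monotone} is a real function $f$ on tensors such that $f(T\otimes T')=f(T)+f(T')$, and $f(T)\geq f(T')$ whenever $T\succeq T'$. We write $\mathcal M$ for the set of monotones with $f(T_H)\leq1$.
\end{definition}

Monotones are nonnegative and translation invariant. By \eqref{eq:unit} and Tychonoff's theorem, $\mathcal M$ is compact under pointwise convergence. Given $f$, put
\[
\gamma(S)=f(\GHZ_S(2)),\qquad\lambda(u,v)=\gamma(\{u,v\}).
\]
Comparing powers of $M$ with powers of $2$ gives $f(\GHZ_S(M))=\gamma(S)\log M$. The function $\gamma$ vanishes on singletons, and $\lambda$ satisfies the triangle inequality by rerouting.

\begin{lemma}[Duality]\label{lem:duality}
Suppose that $f(T)\leq\alpha$ for all $f\in\mathcal M$, and let $\alpha'>\alpha$. Then $T_H^{\otimes N}\succeq T^{\otimes b}$ for some integers $b\geq1$ and $0\leq N\leq\alpha'b$.
\end{lemma}

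\begin{proof}
Take the rational vector space with one basis vector $[P]$ for each tensor $P$. Let $\mathcal K$ be the cone generated by the vectors $\pm([P\otimes P']-[P]-[P'])$ and by the vectors $[P]-[P']$ with $P\succeq P'$. Define
\[
p(\xi)=\inf\{q\in\mathbb Q_{\geq0}:q[T_H]-\xi\in\mathcal K\}.
\]
This function is sublinear, and it is finite by \eqref{eq:unit}. The Hahn--Banach theorem gives a real-valued $\mathbb Q$-linear functional $f\leq p$ with $f([T])=p([T])$. Since $p$ vanishes on $-\mathcal K$, the functional $f$ is nonnegative on $\mathcal K$. Also $f([T_H])\leq1$. Thus $f\in\mathcal M$, and $p([T])\leq\alpha$.

Clearing denominators, we find integers $N_0,b_0$ with $N_0/b_0<\alpha'$ such that $N_0[T_H]-b_0[T]$ is a sum of generators of $\mathcal K$. Let $Z$ be the product of all tensors that appear with a minus sign in these generators. Moving the negative terms to the other side and taking products gives $T_H^{\otimes N_0}\otimes Z\succeq T^{\otimes b_0}\otimes Z$. Apply this relation $n$ times and supply $Z$ once by \eqref{eq:unit}. We obtain $T_H^{\otimes(nN_0+O(1))}\succeq T^{\otimes nb_0}$, which proves the claim for large $n$.
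\end{proof}

We also use the standard fact that monotones respect degenerations.

\begin{lemma}[Weights]\label{lem:weights}
Assign an integer weight to each local basis vector, with zero weights outside a finite set $W$ of sites. Suppose that every product basis vector in the support of $T$ has nonnegative total weight, and that the part $T_0$ of total weight zero is nonzero. Then $f(T)\geq f(T_0)$ for every monotone $f$.
\end{lemma}

\begin{proof}
Let $B$ be the largest total weight in the support, and let $\zeta$ be a primitive root of unity of order $NB+1$. In $T^{\otimes N}\otimes\GHZ_W(NB+1)$, each site of $W$ multiplies by $\zeta^{jw}$ and then erases $j$, where $j$ is its GHZ index and $w$ is the sum of its $N$ weights. The sum over $j$ leaves a nonzero multiple of $T_0^{\otimes N}$. Hence $Nf(T)+\gamma(W)\log(NB+1)\geq Nf(T_0)$, and we let $N\to\infty$.
\end{proof}

\section{Virtual sites}\label{sec:virtual}

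Throughout this section we fix a monotone $f$. We first show how to teach a label to a new site, then define the price of a linear code, and finally construct the lattice.

\subsection{Teaching a label to a new site}

Let $T=\sum_{h=0}^{M-1}T_h$. A site \emph{knows $h$} if some function of its local basis index takes the value $h$ throughout the support of $T_h$, for every $h$. Such a site can apply linear maps that depend on $h$.

\begin{lemma}[Teaching with a refund]\label{lem:teach}
Suppose that every site of a finite nonempty set $S$ knows $h$. Let $x\notin S$ and $T'=\sum_hT_h\otimes\ket h_x$. Then
\begin{equation}
f(T)+\gamma(S\cup\{x\})\log\bigl((|S|+1)M\bigr)\ \geq\ f(T')+\gamma(S)\log M.
\end{equation}
\end{lemma}

\begin{proof}
Put $Q=(|S|+1)M$, fix $v_0\in S$, and start from $T\otimes\GHZ_{S\cup\{x\}}(Q)$. Apply the Fourier transform over $\Z/Q\Z$ to each GHZ register. Call the resulting indices $g$ at $x$ and $j_v$ at $v\in S$. Let $v_0$ add $h$ to its index. Up to a scalar, we now have the sum of $T_h\otimes\ket g\otimes\bigotimes_v\ket{j_v}$ over all solutions of
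\[
g-h+\sum_{v\in S}j_v\equiv0\pmod Q.
\]
By local projections, restrict $g$ and all $j_v$ with $v\neq v_0$ to $\{0,\dots,M-1\}$, and restrict $j_{v_0}$ to $\{-|S|M,\dots,0\}$. The left-hand side then has absolute value less than $Q$, so the congruence is an equation in $\Z$.

Assign the weight $g^2$ at $x$, the weight $2hj_{v_0}-h^2$ at $v_0$, and the weight $2hj_v$ at every other $v\in S$. The total weight is
\[
g^2-h^2+2h(h-g)=(g-h)^2.
\]
The part of weight zero has $g=h$. It is the product of $T'$ with a sum in which the indices $j_v$, $v\neq v_0$, range freely over $\{0,\dots,M-1\}$ and $j_{v_0}$ is minus their sum. Reducing $j_{v_0}$ modulo $M$ and applying Fourier transforms over $\Z/M\Z$ turns this factor into $\GHZ_S(M)$. The claim follows from Lemma~\ref{lem:weights}.
\end{proof}

\subsection{The price of a linear code}

A \emph{code} is a subspace $U\subseteq\bigoplus_v\F_2^{m_v}$, where only finitely many $m_v$ are nonzero. Its state is $\ket U=\sum_{u\in U}\ket u$, and we abbreviate $f(U)=f(\ket U)$. A \emph{local map} is a direct sum $\pi=\bigoplus_v\pi_v$ of $\F_2$-linear maps. We write $U_\pi=U\cap\ker\pi$. Local projections give $\ket U\geq\ket{U_\pi}$.

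\begin{definition}[Price of a code]
We set
\begin{equation}
c(U)=\inf\{f(W)-f(W_\pi): W\text{ is a code},\ \pi\text{ is local},\ \pi W=U\}.
\end{equation}
\end{definition}

The price is translation invariant. It satisfies $0\leq c(U)\leq f(U)$, where the upper bound comes from the identity map.

\begin{lemma}[Chain rule]\label{lem:chain}
For all codes and all local maps $\pi$,
\begin{equation}
c(U)\geq c(\pi U)+c(U_\pi),\qquad c(U_1\oplus U_2)=c(U_1)+c(U_2).
\end{equation}
In particular, two codes that are images of each other under local maps have the same price.
\end{lemma}

\begin{proof}
Suppose that $\theta W=U$ with $\theta$ local. Then
\[
f(W)-f(W_\theta)=\bigl(f(W)-f(W_{\pi\theta})\bigr)+\bigl(f(W_{\pi\theta})-f(W_\theta)\bigr).
\]
The first bracket is at least $c(\pi U)$. The map $\theta$ sends $W_{\pi\theta}$ onto $U_\pi$ with kernel $W_\theta$, so the second is at least $c(U_\pi)$. This proves the inequality. Applying it to the projection of $U_1\oplus U_2$ onto $U_1$ gives $c(U_1\oplus U_2)\geq c(U_1)+c(U_2)$. The reverse inequality follows by taking direct sums of pairs $(W,\pi)$.
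\end{proof}

Let $R_S$ be the repetition code that places the same bit at every site of $S$, so that $\ket{R_S}=\GHZ_S(2)$. The next lemma shows that the infimum loses nothing on these codes.

\begin{lemma}\label{lem:rep}
For every finite nonempty set $S$ of sites, $c(R_S)=\gamma(S)$.
\end{lemma}

\begin{proof}
We must show that $\pi W=R_S$ implies $f(W)\geq f(W_\pi)+\gamma(S)$. Choose $w\in W\setminus W_\pi$. Then
\[
\ket W^{\otimes N}=\sum_{h\in\F_2^N}\ \bigotimes_{j=1}^N\ket{W_\pi+h_jw},
\]
and each $v\in S$ knows $h$ by applying $\pi_v$. Choose sets $S=S_0\subset S_1\subset\dots\subset S_q$, each obtained from the previous one by adding a site, such that $S_q$ contains every site with a coordinate of $W$. Teach $h$ to the new sites one at a time by Lemma~\ref{lem:teach}, with $M=2^N$. The costs and refunds telescope, so the final tensor $T'$ satisfies
\[
Nf(W)+N\bigl(\gamma(S_q)-\gamma(S)\bigr)+O(1)\geq f(T'),
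\]
where the error does not depend on $N$. Every site of $S_q$ now knows $h$. It can store $h$ in a separate register and subtract its part of $h_jw$ from the $j$th copy. Hence $T'\geq\ket{W_\pi}^{\otimes N}\otimes\GHZ_{S_q}(2^N)$ and
\[
f(T')\geq Nf(W_\pi)+N\gamma(S_q).
\]
Combine the two inequalities, divide by $N$, and let $N\to\infty$.
\end{proof}

\subsection{The lattice of secret sharing schemes}

Let $\cF$ be the free lattice generated by $V$. Its elements are the finite expressions in sites, joins and meets, modulo the lattice axioms. Every map from $V$ to a lattice extends uniquely to a homomorphism on $\cF$. In particular, translations act on $\cF$, and we write them as $X\mapsto X+y$. A \emph{valuation} is an order-preserving function $r:\cF\to\R$ such that
\begin{equation}\label{eq:modular}
r(X\vee Y)+r(X\wedge Y)=r(X)+r(Y).
\end{equation}

\begin{theorem}[Virtual sites: formal statement of Theorem~\ref{inf:lattice}]\label{thm:lattice}
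For every monotone there is a translation-invariant valuation $r$ with $r(\bigvee S)=\gamma(S)$ for all finite nonempty $S\subseteq V$. In particular, $r(v)=0$ and $r(u\vee v)=\lambda(u,v)$ for all sites $u,v$.
\end{theorem}

\begin{proof}
A \emph{scheme} is a pair $X=(U,s)$, where $U$ is a code and $s:U\to\F_2$ is a nonzero linear functional, called the secret. Write $(U,s)\leq(U',s')$ if there is a local map $\pi$ with $\pi U'\subseteq U$ and $s\circ\pi=s'$ on $U'$. This is a preorder. Define
\begin{align*}
X_1\vee X_2&=\bigl(\{(u_1,u_2)\in U_1\oplus U_2:s_1(u_1)=s_2(u_2)\},\ s_1\bigr),\\
X_1\wedge X_2&=(U_1\oplus U_2,\ s_1+s_2).
\end{align*}
The two projections show that $X_1\vee X_2$ is an upper bound. If $\pi_1,\pi_2$ witness $X_1,X_2\leq X$, then $(\pi_1,\pi_2)$ witnesses $X_1\vee X_2\leq X$. Likewise, the two inclusions show that $X_1\wedge X_2$ is a lower bound. If $\pi_1,\pi_2$ witness $X\leq X_1,X_2$, then $(u_1,u_2)\mapsto\pi_1u_1+\pi_2u_2$ witnesses $X\leq X_1\wedge X_2$. Thus the equivalence classes of schemes form a lattice.

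Set
\[
r(U,s)=c(U)-c(\ker s).
\]
Suppose that $\pi$ witnesses $(U,s)\leq(U',s')$. The local map $(u',u)\mapsto\pi u'+u$ sends $U'\oplus\ker s$ onto $U$, because $s'\neq0$. Its kernel is $\{(u',\pi u'):u'\in\ker s'\}$, which has the same price as $\ker s'$. Lemma~\ref{lem:chain} gives
\[
c(U')+c(\ker s)\geq c(U)+c(\ker s').
\]
So $r$ is order preserving, and in particular it is well defined on equivalence classes.

Let $J$ be the code of $X_1\vee X_2$. It is also the kernel of the secret of $X_1\wedge X_2$. Therefore
\begin{align*}
r(X_1\wedge X_2)+r(X_1\vee X_2)
&=c(U_1\oplus U_2)-c(J)+c(J)-c(\ker s_1\oplus\ker s_2)\\
&=r(X_1)+r(X_2).
\end{align*}

Finally, send each site $v$ to the scheme that stores the secret as a single bit at $v$, and pull $r$ back to $\cF$. The result is translation invariant because $c$ is. The element $\bigvee S$ is sent to $R_S$, with the repeated bit as its secret. Its value is $\gamma(S)$ by Lemma~\ref{lem:rep}.
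\end{proof}

For any valuation, define
\begin{align*}
\dd(X,Y)&=r(X\vee Y)-r(Y)=r(X)-r(X\wedge Y),\\
\delta(X,Y)&=\dd(X,Y)+\dd(Y,X).
\end{align*}
The function $\dd$ is nonnegative, nondecreasing in $X$, and nonincreasing in $Y$. It satisfies $\dd(X,Y)-\dd(Y,X)=r(X)-r(Y)$. For the valuation of Theorem~\ref{thm:lattice}, we have $\delta(u,v)=2\lambda(u,v)$ on sites.

\begin{lemma}[Uncrossing]\label{lem:uncross}
For every valuation, $\dd$ satisfies the triangle inequality and
\begin{equation}\label{eq:uncross}
\dd(X\vee X',Y\vee Y')+\dd(X\wedge X',Y\wedge Y')\leq\dd(X,Y)+\dd(X',Y').
\end{equation}
Both statements also hold for $\delta$.
\end{lemma}

\begin{proof}
We have $\dd(X,Z)\leq\dd(X\vee Y,Z)=\dd(X,Y\vee Z)+\dd(Y,Z)\leq\dd(X,Y)+\dd(Y,Z)$. For \eqref{eq:uncross}, apply \eqref{eq:modular} to $X\vee Y$ and $X'\vee Y'$, and use
\[
(X\vee Y)\wedge(X'\vee Y')\geq(X\wedge X')\vee(Y\wedge Y').
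\]
Then subtract \eqref{eq:modular} for $Y$ and $Y'$. The statements for $\delta$ follow by symmetrising.
\end{proof}

\subsection{An application on five vertices}

\begin{theorem}[Formal statement of Theorem~\ref{inf:five}]\label{thm:five}
Let $H$ be the complete bipartite graph with parts $\{a,b\}$ and $\{1,2,3\}$, and let $G$ have the edges $ab,12,23,13$. For every $\varepsilon>0$, all sufficiently large $\chi$, and all $d$,
\[
\cS_d(G,\chi)\subseteq\cS_d\bigl(H,\lceil\chi^{2-2/\omega+\varepsilon}\rceil\bigr).
\]
\end{theorem}

\begin{proof}
Take $k=0$ and $f\in\mathcal M$. For three sites, let $P(u,v,w)$ be the perimeter of their triangle under $\lambda$. We use two classical bounds:
\begin{equation}\label{eq:triangle}
2\gamma(\{u,v,w\})\leq P(u,v,w)\leq\omega\,\gamma(\{u,v,w\}).
\end{equation}
The triangle with bond dimension $n$ is the matrix multiplication tensor. It has rank $n^{\omega+o(1)}$, so it is a restriction of a GHZ state of that size. This gives the upper bound. For the lower bound~\cite{Strassen}, call the three bond indices $i,j,l$. Some value $q$ of $i+j+l$ occurs at least $n^2/3$ times. The weight $(i+j+l-q)^2$ is a sum of local terms, since any two indices meet at a site. On its zero set any two indices determine the third, so Lemma~\ref{lem:weights} yields a GHZ state of size at least $n^2/3$.

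Put $x=\lambda(a,b)$ and $y=P(1,2,3)$. By \eqref{eq:uncross}, $\dd(1\vee2\vee3,a\vee b)\leq\sum_i\dd(i,a\vee b)$. Theorem~\ref{thm:lattice} and \eqref{eq:triangle} now give
\[
\frac y\omega\leq\gamma(\{a,b,1,2,3\})
\leq x+\sum_{i=1}^3\bigl(\gamma(\{a,b,i\})-x\bigr)
\leq\frac{f(T_H)+3x}{2}-2x\leq\frac{1-x}{2}.
\]
Averaging the triangle inequalities through $a$ and through $b$ gives $y\leq f(T_H)\leq1$. Hence
\[
f(T_G)=x+y\leq1+(1-2/\omega)y\leq2-2/\omega.
\]
By Lemma~\ref{lem:duality}, $T_H(2^N)\geq T_G(2^B)$ for some $N,B$ with $N/B\leq2-2/\omega+\varepsilon/2$. Taking the power $\lceil(\log\chi)/B\rceil$ gives bond dimension at most $2^N\chi^{N/B}$ on $H$. The claim follows from \eqref{eq:incl}.
\end{proof}

\section{Height functions from monotones}\label{sec:heights}

From now on $k\geq1$. For a monotone $f$ and $z\in\Z^k$, define the long-range price
\[
\bar\lambda(z)=\lim_{t\to\infty}\frac{\lambda(v,v+tz)}{t}.
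\]
The limit exists by subadditivity, and it does not depend on $v$ by the triangle inequality. This section proves that flat cuts account for all of the long-range price, without overcharging any bond.

\begin{theorem}[Flat cuts]\label{thm:heights}
For every monotone and every finite set $D\subset\Z^k$, there are finitely many height functions $\phi_j$, with slopes $\nu_j$, such that
\begin{align}
\sum_j|\phi_j(u)-\phi_j(v)|&\leq\lambda(u,v)&&\text{for all }u,v\in V,\label{eq:budget}\\
\sum_j|\langle\nu_j,z\rangle|&=\bar\lambda(z)&&\text{for all }z\in D.\label{eq:exact}
\end{align}
\end{theorem}

Call a valuation \emph{periodic} if $\dd$ is translation invariant. In that case $r(X+y)-r(X)$ does not depend on $X$, so it is additive in $y$ and equals $\langle\nu,y\rangle$ for some slope $\nu$. The restriction of a periodic valuation to $V$ is therefore a height function. As above, the limit
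\[
\tau(y)=\lim_{t\to\infty}\frac{\delta(X,X+ty)}{t}
\]
exists and does not depend on $X\in\cF$. It satisfies $\tau(ty)=t\tau(y)$ for integers $t\geq0$, and $\delta(X,X+y)\geq\tau(y)$ for every $X$.

\begin{definition}
A periodic valuation is \emph{straight along $z$} if $\delta(X,X+z)=\tau(z)$ for all $X\in\cF$. It is \emph{ordered along $z$} if $\dd(X,X+z)=0$ for all $X$, or $\dd(X+z,X)=0$ for all $X$.
\end{definition}

A valuation that is ordered along $z$ satisfies $\delta(X,X+z)=|\langle\nu,z\rangle|$. We first make a valuation straight and then split it into ordered parts. Primes and subscripts on $\dd$, $\delta$ and $\tau$ indicate the valuation to which they belong.

\subsection{Straightening}

\begin{lemma}\label{lem:straight}
Let $r$ be a translation-invariant valuation that vanishes on $V$, and let $D\subset\Z^k$ be finite. There is a translation-invariant valuation $r_*$ with $\delta_*(u,v)\leq\delta(u,v)$ for all $u,v\in V$, which is straight along every $z\in D$ and has $\tau_*(z)=\tau(z)$ for these $z$.
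\end{lemma}

\begin{proof}
Let $\mathcal R$ be the set of translation-invariant valuations $r'$ that vanish on $V$ and satisfy
\begin{align}
\delta'(u,v)&\leq\delta(u,v)&&(u,v\in V),\label{eq:R1}\\
\delta'(X,X+y)&\geq\tau(y)&&(X\in\cF,\ y\in\Z^k).\label{eq:R2}
\end{align}
It contains $r$ and is closed under pointwise limits. Each $X\in\cF$ lies between $\bigwedge S$ and $\bigvee S$ for some finite $S\subset V$. For any $v\in S$, \eqref{eq:uncross} and \eqref{eq:R1} then give $|r'(X)|\leq\sum_{u\in S}\delta(u,v)$. As $\cF$ is countable, every sequence in $\mathcal R$ has a pointwise convergent subsequence.

For $y\in\Z^k$, let $\alpha_y$ and $\beta_y$ be the endomorphisms of $\cF$ defined on sites by
\[
\alpha_y(v)=v\vee(v+y),\qquad\beta_y(v)=v\wedge(v+y).
\]
They commute with translations. Given $r'\in\mathcal R$, put
\[
r''=M_yr'=\tfrac12(r'\circ\alpha_y+r'\circ\beta_y).
\]
This is a translation-invariant valuation that satisfies \eqref{eq:R2}, and it vanishes on $V$ by \eqref{eq:modular}. Uncrossing the pairs $(u,v)$ and $(u+y,v+y)$ gives
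\begin{equation}\label{eq:noincrease}
\delta''(u,v)\leq\delta'(u,v)\qquad(u,v\in V).
\end{equation}
Thus $r''\in\mathcal R$. Uncrossing the pairs $(v,v+2y)$ and $(v+y,v+y)$ gives
\begin{equation}\label{eq:halve}
\delta''(v,v+y)\leq\tfrac12\delta'(v,v+2y)\qquad(v\in V).
\end{equation}

Fix $n\geq1$. Starting from $r$, apply $M_{2^{n-1}z},\dots,M_{2z},M_z$ in this order, and do so for each $z\in D$ in turn. By \eqref{eq:noincrease} and \eqref{eq:halve}, the result $r_n\in\mathcal R$ satisfies
\[
\delta_n(v,v+z)\leq2^{-n}\delta(v,v+2^nz)\qquad(v\in V,\ z\in D).
\]
Let $r_*$ be a subsequential limit. Together with \eqref{eq:R2}, this bound shows that $\delta_*(v,v+z)=\tau(z)$ for all $v\in V$ and $z\in D$.

If $X$ and $Y$ are both at distance $\tau(z)$ from their translates by $z$, then uncrossing shows that the corresponding distances for $X\vee Y$ and $X\wedge Y$ sum to at most $2\tau(z)$. By \eqref{eq:R2}, each equals $\tau(z)$. Hence $\delta_*(X,X+z)=\tau(z)$ on all of $\cF$. This gives $\tau_*(z)\leq\tau(z)$, and \eqref{eq:R2} for the multiples of $z$ gives the reverse inequality.
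\end{proof}

\subsection{Splitting}

\begin{lemma}\label{lem:split}
A periodic valuation $r$ that is straight along $z$ is the sum of two periodic valuations that are ordered along $z$.
\end{lemma}

\begin{proof}
The numbers $a=\dd(X+z,X)$ and $b=\dd(X,X+z)$ do not depend on $X$, since $a+b=\tau(z)$ and $a-b=\langle\nu,z\rangle$. Define
\[
FX=X\vee(X+z).
\]
The map $F$ preserves joins, commutes with translations, and satisfies $FX\geq X$ and $r(FX)=r(X)+a$. It follows that
\begin{equation}\label{eq:isometry}
\dd(FX,FY)=\dd(X,Y).
\end{equation}
Moreover, $F^t(X\wedge Y)\leq F^tX\wedge F^tY$, and by \eqref{eq:modular} both sides have value $r(X\wedge Y)+ta$. Therefore
\begin{equation}\label{eq:meets}
\delta\bigl(F^t(X\wedge Y),\,F^tX\wedge F^tY\bigr)=0.
\end{equation}

The sequence $\dd(X,F^tY)$ is nonincreasing in $t$. Let $\ell(X,Y)$ be its limit. Then $\ell$ is translation invariant and $0\leq\ell\leq\dd$. We establish two further properties.

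First, for all $X$ and $Y$,
\begin{equation}\label{eq:transpose}
\ell(X\vee Y,Y)=\ell(X,Y)=\ell(X,X\wedge Y).
\end{equation}
The first equality holds because $Y\leq F^tY$. For the second, \eqref{eq:meets} and $X\leq F^tX$ give
\[
\dd(X,F^t(X\wedge Y))=\dd(X,F^tX\wedge F^tY)=r(X)-r(X\wedge F^tY)=\dd(X,F^tY).
\]

Second, for $Z\leq Y\leq X$,
\begin{equation}\label{eq:additive}
\ell(X,Z)=\ell(X,Y)+\ell(Y,Z).
\end{equation}
Indeed, the triangle inequality through $F^tY$ and \eqref{eq:isometry} give
\[
\dd(X,F^{2t}Z)\leq\dd(X,F^tY)+\dd(Y,F^tZ).
\]
In the other direction, $Y\leq X$ and $Y\vee F^tZ\leq F^tY$ give
\[
\dd(X,F^tZ)=\dd(X,Y\vee F^tZ)+\dd(Y,F^tZ)\geq\dd(X,F^tY)+\dd(Y,F^tZ).
\]
Letting $t\to\infty$ proves \eqref{eq:additive}.

Fix $X_0\in\cF$ and set $r_-(X)=\ell(X,B)-\ell(X_0,B)$, where $B\leq X\wedge X_0$. By \eqref{eq:additive}, this does not depend on $B$, and $r_-(X)-r_-(Y)=\ell(X,Y)$ whenever $Y\leq X$. By \eqref{eq:transpose}, $r_-$ is a valuation with $\dd_-=\ell$. Since $\ell\leq\dd$, the difference $r_+=r-r_-$ is also a valuation, with $\dd_+=\dd-\ell$. Both are periodic.

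Finally, $X+z\leq FX$ implies $\dd_-(X+z,X)=0$. Since $X\vee F^t(X+z)=F^{t+1}X$, we also have
\[
\dd(X,F^t(X+z))=r(X)+(t+1)a-r(X+z)-ta=b
\]
for every $t$. Thus $\dd_+(X,X+z)=b-b=0$, and both valuations are ordered along $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heights}]
Take the valuation $r$ of Theorem~\ref{thm:lattice}, for which $\delta=2\lambda$ on sites and $\tau=2\bar\lambda$. Let $r_*$ be given by Lemma~\ref{lem:straight}.

Suppose that a periodic valuation is the sum of periodic valuations $r'$ and $r''$. If the sum is ordered along $z$, then so are both summands, because $\dd'$ and $\dd''$ are nonnegative. If the sum is straight along $z$, then so are both summands, because the inequalities $\delta'(X,X+z)\geq\tau'(z)$ and $\delta''(X,X+z)\geq\tau''(z)$ add up to an equality.

We can therefore apply Lemma~\ref{lem:split} for each $z\in D$ in turn, to all the parts obtained so far. This gives $r_*=\sum_jr_j$, where each $r_j$ is periodic and ordered along every $z\in D$. Let $\phi_j$ be the restriction of $r_j/2$ to $V$, and let $\nu_j$ be the slope of $\phi_j$. Then
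\[
\sum_j|\phi_j(u)-\phi_j(v)|\leq\tfrac12\sum_j\delta_j(u,v)=\tfrac12\delta_*(u,v)\leq\lambda(u,v).
\]
For $z\in D$ we have $\sum_j|\langle\nu_j,z\rangle|=\frac12\sum_j\delta_j(v,v+z)=\frac12\tau(z)=\bar\lambda(z)$.
\end{proof}

\section{Tensor network representations on periodic graphs}

\begin{theorem}[The area law suffices: formal statement of Theorem~\ref{inf:main}]\label{thm:main}
Let $k\geq1$, let $H$ be a connected periodic graph on $V_0\times\Z^k$, and let $\varepsilon>0$. There is a constant $C=C(H,\varepsilon)$ such that the following hold for every periodic graph $G$ on the same sites and all integers $\chi\geq2$ and $\chi'\geq1$.
\begin{enumerate}
\item If $\chi'\geq\chi^{(1+\varepsilon)\ar(G,H)+C|G|}$, then $\cS_d(G_L,\chi)\subseteq\cS_d(H_L,\chi')$ for all $L$ and $d$.
\item There is $L_0=L_0(G,H)$ such that, if this inclusion holds for some $L\geq L_0$ and some $d\geq\chi^{\Delta(G)}$, then $\chi'\geq\chi^{\ar(G,H)}$.
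\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:K}, the exponent in the first item is at most $(1+2\varepsilon)\ar(G,H)$ once the mean bond length of $G$ is at least $CK/\varepsilon$.

\subsection{The upper bound}

We first treat bonds in finitely many directions at one length scale. Fix a site $o$ and a finite nonempty set $D\subset\Z^k\setminus\{0\}$. For $w\in\R_{\geq0}^D$, define
\[
a(w)=\max_\phi\frac{\sum_{z\in D}w_z|\langle\nu,z\rangle|}{\sigma_H(\phi)},
\]
where $\phi$ ranges over nonconstant height functions and $\nu$ is its slope. The function $a$ is continuous, sublinear, and nondecreasing in each coordinate. For $f\in\mathcal M$, Theorem~\ref{thm:heights} gives
\begin{equation}\label{eq:stable}
\sum_{z\in D}w_z\bar\lambda(z)
=\sum_j\sum_{z\in D}w_z|\langle\nu_j,z\rangle|
\leq a(w)\sum_j\sigma_H(\phi_j)
\leq a(w)f(T_H)\leq a(w).
\end{equation}
For $m\geq1$ and $n\in\Z_{\geq0}^D$, let $B_m(n)=\bigotimes_{z\in D}\GHZ_{\{o,o+mz\}}(2^{n_z})$.

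\begin{lemma}[Bonds at one scale]\label{lem:scale}
For every $\eta>0$ there are $m\geq1$ and $C_1$ such that, for every $n\in\Z_{\geq0}^D$, we have $T_H^{\otimes N}\succeq B_m(n)$ for some
\[
N\leq m\bigl(a(n)+\eta\|n\|_1\bigr)+C_1.
\]
\end{lemma}

\begin{proof}
On the compact set of pairs $(f,w)$ with $f\in\mathcal M$, $w\geq0$ and $\|w\|_1=1$, consider the continuous functions
\[
\Phi_j(f,w)=\sum_{z\in D}w_z2^{-j}\lambda(o,o+2^jz)-a(w).
\]
They are nonincreasing in $j$ by the triangle inequality, and their limit is at most zero by \eqref{eq:stable}. The open sets $\{\Phi_j<\eta/2\}$ therefore form an increasing cover, and one of them is the whole space. Take $m=2^j$ for such a $j$. By homogeneity,
\[
f(B_m(p))\leq m\bigl(a(p)+\tfrac\eta2\|p\|_1\bigr)
\qquad(f\in\mathcal M,\ p\in\Z_{\geq0}^D).
\]

Let $\mathbf 1$ be the all-ones vector, and choose an integer $q$ with
\[
m\,a(\mathbf 1)+\tfrac\eta2m|D|+1\leq\tfrac\eta2q.
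\]
Apply Lemma~\ref{lem:duality} to each of the finitely many $p\in\{0,\dots,q\}^D$, and pass to a common multiple $b$ of the resulting powers. We obtain
\[
T_H^{\otimes N_p}\succeq B_m(bp),\qquad
N_p\leq b\Bigl(m\bigl(a(p)+\tfrac\eta2\|p\|_1\bigr)+1\Bigr).
\]

Now let $s=\|n\|_1$, which we may assume to be positive. Put $p_z=\lceil qn_z/s\rceil$ and $t=\lceil s/(qb)\rceil$. Then $tbp\geq n$ coordinatewise, so $T_H^{\otimes tN_p}\succeq B_m(n)$. Since $a(p)\leq(q/s)a(n)+a(\mathbf 1)$ and $\|p\|_1\leq q+|D|$,
\[
tN_p\leq\frac{s}{qb}N_p+N_p\leq m\,a(n)+\tfrac\eta2ms+\tfrac\eta2s+N_p.
\]
The lemma follows with $C_1=\max_pN_p$.
\end{proof}

An arbitrary long bond can be cut into many bonds at this scale. After translation these become parallel, which is why no limit in $\chi$ is needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}, first item]
Let $K$ be as in Lemma~\ref{lem:K}, and put $\eta=\min\{1,\varepsilon/(K(2K+2))\}$. Choose a finite set $D\subset\Z^k\setminus\{0\}$ such that every $y\in\R^k$ is within $\eta|y|$ of a nonnegative multiple of some $z\in D$. Take $m$ from Lemma~\ref{lem:scale}. All implicit constants below depend only on $H$ and $\varepsilon$. Write
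\[
A=\ar(G,H),\qquad Y=\sum_{e\in G}|y_e|\leq KA.
\]

For each cell bond $e\in G$, choose $z_e\in D$ and an integer $t_e\geq0$ with
\begin{equation}\label{eq:approx}
|y_e-t_emz_e|\leq\eta|y_e|+O(1).
\end{equation}
Reroute $e$ as follows. Walk in $H$ from its first endpoint to the translate of $o$ in the same cell, make $t_e$ jumps by $mz_e$, and then walk in $H$ to its second endpoint. By Lemma~\ref{lem:K}, the total number $R$ of steps in $H$, over all cell bonds, can be made to satisfy
\begin{equation}\label{eq:R}
R\leq K\eta Y+O(|G|).
\end{equation}
Put $w_z=\sum_{e:z_e=z}t_e$ and $n_z=\lceil w_z\log\chi\rceil$. Every step is a translate of a cell bond of $H$, and every jump is a translate of some $\{o,o+mz\}$. Hence
\begin{equation}\label{eq:decompose}
T_H^{\otimes\lceil R\log\chi\rceil}\otimes B_m(n)\succeq T_G(\chi).
\end{equation}

Let $\phi$ be a height function with slope $\nu$. For $e=\{u,v\}$, Lemma~\ref{lem:K} and \eqref{eq:approx} give
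\[
t_em|\langle\nu,z_e\rangle|\leq|\phi(u)-\phi(v)|+K\sigma_H(\phi)\bigl(\eta|y_e|+O(1)\bigr).
\]
Sum over $e$ and maximise over $\phi$. Using also $|z_e|\geq1$ in \eqref{eq:approx}, we obtain
\begin{equation}\label{eq:w}
m\,a(w)\leq A+K\eta Y+O(|G|),\qquad m\|w\|_1\leq2Y+O(|G|).
\end{equation}
We have $a(n)\leq a(w)\log\chi+O(1)$ and $\|n\|_1\leq\|w\|_1\log\chi+O(1)$, while $|G|\log\chi\geq1$. Lemma~\ref{lem:scale} and \eqref{eq:R}--\eqref{eq:w} therefore give $T_H^{\otimes N}\succeq T_G(\chi)$ with
\[
N\leq\bigl(A+(2K+2)\eta Y+O(|G|)\bigr)\log\chi
\leq\bigl((1+\varepsilon)A+C|G|\bigr)\log\chi.
\]
By the definition of $\succeq$, we have $T_{H_L}(2^N)\geq T_{G_L}(\chi)$ for every $L$. Since $\chi'\geq2^N$, the inclusion follows from \eqref{eq:incl}.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}, second item]
The unit ball of $\sigma_H$ is a rational polytope, and the convex function $\sigma_G$ attains its maximum at a vertex. After scaling, $\ar(G,H)$ is thus attained by an integer-valued height function $\phi$. Let $L_0$ be twice the largest height difference along a cell bond of $G$ or $H$, and let $L\geq L_0$.

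The residue of $\phi$ modulo $L$ is well defined on the torus. For $j\in\Z/L\Z$, let $S_j$ consist of the sites at which this residue lies in $\{j,\dots,j+\lfloor L/2\rfloor-1\}$. An edge with height difference $h$ crosses exactly $2h$ of these cuts. Hence
\[
\sum_j|\cut_{G_L}(S_j)|=2L^k\sigma_G(\phi),\qquad
\sum_j|\cut_{H_L}(S_j)|=2L^k\sigma_H(\phi),
\]
where $\cut(S)$ is the multiset of edges leaving $S$. As $d\geq\chi^{\Delta(G)}$, the inclusion implies $T_{H_L}(\chi')\geq T_{G_L}(\chi)$. Restriction does not increase Schmidt rank, so
\[
|\cut_{G_L}(S_j)|\log\chi\leq|\cut_{H_L}(S_j)|\log\chi'.
\]
Summing over $j$ gives $\log\chi'\geq\ar(G,H)\log\chi$.
\end{proof}

\subsection{Comparison with rerouting}

In both comparisons, the \emph{exponent} of a conversion is $\log\chi'/\log\chi$, and the torus is taken large relative to $m$.

\begin{example}[Body-centred lattices]\label{ex:bcc}
Let the sites be the vectors in $\Z^k$ whose coordinates all have the same parity. They form a group isomorphic to $\Z^k$, with one site per cell. Let $H$ join sites that differ by a vector in $\{\pm1\}^k$, so that $|H|=2^{k-1}$. Let $G$ join sites that differ by $2me_i$, for $i=1,\dots,k$.

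With $\xi$ uniform on $\{\pm1\}^k$, the height function $x\mapsto\langle\nu,x\rangle$ has
\[
\sigma_G=2m\|\nu\|_1,\qquad\sigma_H=2^{k-1}\,\mathbb E|\langle\xi,\nu\rangle|.
\]
The second expression is convex and invariant under sign changes and permutations of the coordinates. For fixed $\|\nu\|_1$, it is therefore smallest when all coordinates are equal. Writing $\kappa_k=\mathbb E|\xi_1+\dots+\xi_k|$, we get
\[
\ar(G,H)=\frac{1}{\kappa_k}\cdot\frac{2mk}{2^{k-1}}.
\]
The ends of a bond of $G$ are at distance $2m$ in $H$. By \eqref{eq:routing}, rerouting needs exponent at least $2mk/2^{k-1}$. As $m\to\infty$, it thus loses a factor of at least $\kappa_k$, which grows like $\sqrt{2k/\pi}$. For $k=3$ we have $\kappa_3=3/2$ and $\ar(G,H)=m$.
\end{example}

For the second comparison, let $G_0$ and $H_0$ be finite multigraphs on $V_0$, with $H_0$ connected. Assume that $|\cut_{G_0}(S)|\leq|\cut_{H_0}(S)|$ for all $S$, but that unit demands on the edges of $G_0$ cannot be fractionally routed in $H_0$ with unit capacities. The graphs of Theorem~\ref{thm:five} are the classical example.

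Write the edges of $G_0$ as $s_it_i$ for $i=1,\dots,q$, and put $z_i=(1,i)$. Here $q\geq2$ by the max-flow min-cut theorem. On $V_0\times\Z^2$, let $H$ contain a copy of $H_0$ in each cell and a \emph{link} from $(t_i,x)$ to $(s_i,x+z_i)$ for all $i$ and $x$. This graph is connected because the $z_i$ generate $\Z^2$. Let $G$ join $(s_i,x)$ to $(s_i,x+mz_i)$ for all $i$ and $x$.

\begin{proposition}[Two dimensions]\label{prop:2d}
For these graphs, exponent $(1+o(1))m$ suffices as $m\to\infty$. Rerouting needs exponent at least $(1+\theta)m$, where $\theta>0$ does not depend on $m$.
\end{proposition}

\begin{proof}
Let $\phi$ be a height function with slope $\nu$. Integrating the cut condition over the level sets of $\phi$ in one cell gives $\sigma_{G_0}(\phi)\leq\sigma_{H_0}(\phi)$. Also, $|\langle\nu,z_i\rangle|$ is at most the height difference along $s_it_i$ plus the height difference along the $i$th link. Thus $\sigma_G(\phi)\leq m\sigma_H(\phi)$, and Theorem~\ref{thm:main} gives the first claim.

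By linear programming duality, $H_0$ has nonnegative edge lengths whose shortest-path distance $\rho$ satisfies
\[
\beta:=\sum_i\rho(s_i,t_i)-\sum_{e\in H_0}\len(e)>0.
\]
Use these lengths in each cell, and give the $i$th link the length $\Lambda|z_i|-\rho(s_i,t_i)$, for a large constant $\Lambda$. Consider
\[
\psi_i(v,x)=\rho(s_i,v)+\Lambda\langle x,z_i\rangle/|z_i|.
\]
Along each edge of $H$, this function changes by at most the length of the edge. Within a cell this is the triangle inequality, and on the $i$th link it is an equality. On the other links it holds for large $\Lambda$, because no two of the $z_i$ are parallel. The ends of the $i$th bond of $G$ are therefore at distance at least $m\Lambda|z_i|$. Since links have positive length, the same is true on a large torus. The total length of the cell bonds of $H$ is $\Lambda\sum_i|z_i|-\beta$, so \eqref{eq:routing} gives the second claim.
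\end{proof}

\end{document}
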